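# Investigating How a Fixed Reweighting Head Sorts Features in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2024) found that a trainable projection head can be replaced by a fixed head that multiplies the $i$-th coordinate of the representation by $\kappa^{1-i}$. This head is meant to reweight features, but it acts on coordinates, and the contrastive loss is invariant under rotations. Why should a coordinate correspond to a feature, and which feature does it get? We study this question for a linear encoder trained by gradient flow from small, unaligned initialization. We prove that the head sorts the features, one per coordinate, although the loss does not favor this over any rotation. A gentle head sorts them by signal, and a steep head sorts them by invariance to augmentation. The minimum norm solution uses a third order. For two features we find the exact $\kappa$ at which the order switches. A steep head sorts by forgetting and relearning features, up to $d(d-1)/2$ times for $d$ features. Of the three benefits known for the trainable head in this model, the fixed head reproduces two and reverses the third. The proofs track a shortest-path metric built from the logarithms of the weights.

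## 1 Introduction

Contrastive learning (CL) usually trains an encoder together with a projection head, and keeps only the encoder. Xue et al. (2024) showed that in a linear model, the weight of a feature before a trainable head is the square root of its weight after the head. The encoder therefore treats features more evenly than the output does. They then proposed the *reweighting head* $H=\mathrm{diag}(1,\kappa^{-1},\dots,\kappa^{1-p})$ to imitate this effect, and supported it with experiments.

The effect of this head cannot be read from the loss. Every rotation of an optimal output is optimal, and different rotations give very different encoders once $H$ is removed. To even out the features, the head needs heavily weighted features in early coordinates and lightly weighted ones in late coordinates. Whether this happens is decided by the training dynamics.

We analyze these dynamics. First, we show that arbitrarily small differences between the entries of $H$ make each coordinate learn exactly one feature. Next, we show that the order of the features depends on the steepness of the head, and can differ from the minimum norm order. Finally, we derive the consequences for downstream tasks. As a by-product, unequal learning rates alone make symmetric matrix factorization return individual eigenvectors in order.

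## 2 Additional Related Work

**Projection head.** Trainable heads have been studied through expansion and shrinkage (Gui et al., 2023), information bottlenecks (Ouyang et al., 2025) and conditioning (Chaudhry, 2026). Jing et al. (2022) proposed a fixed low-rank diagonal head, and Gupta et al. (2022) compared fixed heads empirically. We know of no earlier analysis of how a fixed head assigns features to coordinates.

**Ordered representations.** Ordered eigenvectors can be recovered with asymmetric update rules (Sanger, 1989), weighted objectives (Brockett, 1991), non-uniform regularization (Bao et al., 2020), nested losses (Talukder et al., 2026), or a learned diagonal factor with a decorrelation penalty (Zhang et al., 2023). In these methods the rotated solutions cease to be stable equilibria. In our setting they all remain global minimizers.

**Small initialization.** Simon et al. (2023) describe the stepwise learning of a linear self-supervised model without a head. There the final rotation is set by the initialization. Berthier (2023) and Pesme and Flammarion (2023) derive saddle-to-saddle limits for diagonal networks, and the latter allow coordinates to deactivate. We borrow their logarithmic scaling of time and weights, and our model with one output coordinate is of their type. With several output coordinates, each weight is also driven by products of other weights. Our metric is designed to control these products.

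## 3 Exploring the Role of the Reweighting Head in Self-Supervised CL

**Pretraining data distribution.** We use the model of Xue et al. (2024). The $d$ input features are independent, and feature $j$ is uniform on $\{\pm\phi_j\}$. An augmentation redraws the sign of feature $j$ with probability $\alpha_j$, then adds centered noise of covariance $\sigma^2I$. Put

$$m_j=\phi_j^2+\sigma^2,\qquad \lambda_j=(1-\alpha_j)^2\phi_j^2,\qquad \beta_j=\lambda_j/m_j,\qquad \gamma_j^2=\sqrt{\lambda_j}/m_j .$$

We call $\lambda_j$ the *signal* of feature $j$ and $\beta_j$ its *invariance*. They are its covariance and its correlation across two views. We assume that the $\lambda_j$ are positive and distinct, and that the $\beta_j$ are distinct. A pair $(k,j)$ is an *inversion* if $\lambda_k>\lambda_j$ but $\beta_k<\beta_j$.

**Model.** The encoder is $x\mapsto Wx$ with $W\in\mathbb R^{p\times d}$. We call its output coordinates *slots*. The head is $H=\mathrm{diag}(h_1,\dots,h_p)$ with $h_1>\dots>h_p>0$, and we write $\kappa=\min_i h_i/h_{i+1}$. After an orthogonal change of basis, this covers every fixed invertible linear head with distinct singular values.

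**Contrastive loss.** Let $M=\mathrm{diag}(m_j)$, $B=\mathrm{diag}(\beta_j)$ and $Y=HWM^{1/2}$. The spectral contrastive loss (HaoChen et al., 2021) of $x\mapsto HWx$ is

$$\mathcal L(W)=\|Y^\top Y-B\|_F^2-\|B\|_F^2 .$$

We train by $\dot W=-\frac14\nabla\mathcal L(W)$ from $W(0)=\epsilon W_0$, without regularization.

**What we compare.** Let $n=\min\{p,d\}$. By the Eckart–Young theorem, every global minimizer *selects* the $n$ most invariant features. After the head it represents them by orthogonal vectors of lengths $\gamma_j^2$, exactly as training without a head does. The directions of these vectors are arbitrary.

**Definition 3.1.** For an ordering $\pi$ of the selected features, let $W_\pi$ have entry $\gamma_{\pi(i)}^2/h_i$ at $(i,\pi(i))$ for $i\le n$, and zeros elsewhere. Gradient flow *sorts by* a score if, for every $W_0$ with no zero entry,

$$\lim_{\epsilon\to0}\lim_{t\to\infty}|W(t)|=W_\pi ,$$

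where $\pi$ lists the selected features by decreasing score and $|\cdot|$ acts entrywise.

Without a head and with Gaussian $W_0$, the law of $W(t)$ is invariant under rotations of the slots. So for $p\ge2$ no sorting occurs.

### 3.1 Structure of the minimum norm minimizer

We begin with a standard rearrangement argument, of the kind used by Brockett (1991) and Bao et al. (2020). Proofs are in Appendix A.

**Proposition 3.2.** *If the $\gamma_j$ are distinct, the global minimizers of $\mathcal L$ with least $\|W\|_F$ satisfy $|W|=W_\pi$, where $\pi$ lists the selected features by decreasing $\gamma$.*

This is the order that the design of the head calls for. For a trainable head with balanced initialization, minimum norm and gradient flow give the same feature weights (Xue et al., 2024, Section 3.1). For a fixed head they need not.

### 3.2 Gentle heads sort by signal

**Theorem 3.3.** *Label the features so that $\lambda_1>\dots>\lambda_d$, and put $T_s=1/(h_s^2\lambda_s)$. Suppose that features $1,\dots,n$ are the selected ones, and that*

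$$h_i^2\Big(1-\frac{\beta_i}{\beta_j}\Big)(T_{s+1}-T_s)<\frac1{\lambda_{s+1}}-\frac1{\lambda_s}\qquad\text{whenever } i\le s<j\text{ and }s<n. \tag{1}$$

*Then gradient flow sorts by $\lambda$. In particular, it does so*

1. *for every head, if there are no inversions;*
2. *for any data with $d\le p$, if all ratios $h_i/h_{i+1}$ are close enough to $1$.*

The proof uses only that the $m_j$ and $\beta_j$ are positive, with the distinctness assumed above. Taking $M=I$ and rotating the inputs gives the following.

**Corollary 3.4.** *Let $B$ be positive definite, with eigenvalues $\beta_1>\dots>\beta_d$ and unit eigenvectors $v_i$. Run gradient flow on $\|Y^\top Y-B\|_F^2$ from $\epsilon Y_0$, with strictly decreasing positive learning rates for the $p\le d$ rows. For almost every $Y_0$, the final $i$-th row tends to $\sqrt{\beta_i}\,v_i^\top$, up to sign, as $\epsilon\to0$.*

### 3.3 Steep heads sort by invariance via forgetting

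For an inversion $(k,j)$, define

$$\theta_{kj}=\frac{1/m_j-1/m_k}{\beta_j-\beta_k},\qquad\text{so that}\qquad \lambda_j\theta_{kj}=1+\frac{\beta_k(1-\lambda_j/\lambda_k)}{\beta_j-\beta_k}>1 .$$

The next theorem shows that (1) is sharp for two features.

**Theorem 3.5.** *Let $p=d=2$, let $(1,2)$ be an inversion, and put $\kappa_c=\sqrt{\lambda_2\theta_{12}}$. Gradient flow sorts by $\lambda$ if $\kappa<\kappa_c$, and by $\beta$ if $\kappa>\kappa_c$.*

Call the data *generic* if the numbers $\theta_{kj}$ are distinct over inversions, and so are the numbers $\lambda_j\theta_{kj}$. This holds for almost every $(\phi,\alpha)$.

**Theorem 3.6.** *For generic data and any $p$, there is a finite $\kappa_1$ such that gradient flow sorts by $\beta$ for every head with $\kappa\ge\kappa_1$.*

*On the time scale $\log(1/\epsilon)$, the slots settle one after another. Among the features not kept by earlier slots, slot $s$ holds in turn each feature that uniquely minimizes $1/\lambda_j+I/\beta_j$ as $I$ increases from $0$ to $\infty$. When a feature is replaced, its column of $W$ returns to $o(1)$ until a later slot learns it.*

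**What does the head do?** The head gives slot $i$ the learning rate $h_i^2$. The fastest empty slot takes the available feature with the most signal. A more invariant feature keeps growing in that slot, and evicts the occupant unless a slower slot takes it first. A steep head leaves time for all these evictions.

The features that pass through a slot are then the vertices of the lower-left convex hull of the remaining points $(1/\beta_j,1/\lambda_j)$. Suppose $p\ge d$ and these points lie on a strictly convex decreasing curve. Then slot $s$ visits all $d-s+1$ remaining features. The encoder forgets a feature $d(d-1)/2$ times, although it has room for all of them.

### 3.4 When does the reweighting head benefit a downstream task?

Suppose the downstream features have magnitudes $\hat\phi_j>0$, and the label is the sign of a selected feature $j^*$. For orthogonal features with weights $w_j$, the sample complexity indicator of Xue et al. is

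$$r=\sum_j \frac{w_j^2\hat\phi_j^2}{w_{j^*}^2\hat\phi_{j^*}^2},$$

and smaller is better. Let $r_{\rm pre}$ be its value for the limiting encoder, and $r_{\rm none}$ its value without a head. Their Corollary 3.7 gives three situations in which a trainable head helps.

**Corollary 3.7.** *Let $n\ge2$ and $\sigma>0$. The following hold for every head.*

1. ***The relevant feature is heavily augmented.** If the $\phi_j$ are equal and $\alpha_{j^*}$ is the $n$-th smallest, then $r_{\rm pre}-1\le\kappa^{-2}(r_{\rm none}-1)$.*
2. ***The relevant feature is weak.** If the $\alpha_j$ are equal and $\phi_{j^*}$ is the $n$-th largest, the same bound holds.*
3. ***The relevant feature is strong.** If the $\alpha_j$ are equal and $\phi_{j^*}$ is the largest, then $r_{\rm pre}-1\ge\kappa^{2}(r_{\rm none}-1)$.*

Indeed, none of these cases has an inversion. By Theorem 3.3, feature $j^*$ lands in slot $n$ in the first two cases, and in slot $1$ in the third.

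In the third case, suppose also that $\phi_{j^*}\phi_j>\sigma^2$ for all $j\ne j^*$. Then $\gamma_{j^*}$ is the smallest weight, so both the trainable head and the minimum norm solution improve on having no head. Gradient flow with any of our fixed heads does worse than having no head.

**An example with an inversion.** Take $p=d=2$, $\sigma=0$, $(\phi_1,\alpha_1)=(2,1/3)$, $(\phi_2,\alpha_2)=(1,0)$, $\hat\phi_1=\hat\phi_2$ and $j^*=1$. Then $r_{\rm none}=10$ and $\kappa_c=\sqrt{27/20}\approx1.16$. Below $\kappa_c$ the head hurts, with $r_{\rm pre}=1+9\kappa^2$. Above $\kappa_c$ it helps, with $r_{\rm pre}=1+9/\kappa^2$.

## 4 Conclusion

A fixed reweighting head assigns features to coordinates through the speeds at which the coordinates learn. Gentle heads, steep heads and norm minimization order the features by $\beta m$, $\beta$ and $\beta/m$ respectively.

Our results concern linear encoders and vanishing initialization, and we ran no experiments. For $\kappa$ near $1$ the initialization must be very small: when the first slot fills, the second has size $\epsilon^{1-(h_2/h_1)^2+o(1)}$. For data with inversions and three or more features, we do not determine the outcome for heads covered by neither Theorem 3.3 nor Theorem 3.6.

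## A Theoretical Analysis

Throughout, $a_i=h_i^2$.

### A.1 The minimum norm minimizer

At a global minimizer, the nonzero columns of $HW$ are $\gamma_{\pi(i)}^2u_i$ with $u_1,\dots,u_n$ orthonormal. With $\gamma_{\pi(n+1)}=0$,

$$\|W\|_F^2=\sum_{s\le n}\big(\gamma_{\pi(s)}^4-\gamma_{\pi(s+1)}^4\big)\sum_{i\le s}u_i^\top H^{-2}u_i .$$

By Ky Fan's principle, the inner sum is least exactly when $u_1,\dots,u_s$ span the first $s$ coordinates. This holds for all $s$ exactly when $u_i=\pm e_i$, which proves Proposition 3.2. ∎

### A.2 A metric on slots and features

The flow is $\dot Y=H^2Y(B-Y^\top Y)M$. Entrywise,

$$\dot Y_{ij}=a_im_j\Big[G_{ij}Y_{ij}-\sum_{l\ne i,\;k\ne j}Y_{ik}Y_{lk}Y_{lj}\Big],\qquad G_{ij}=\beta_j-\sum_kY_{ik}^2-\sum_{l\ne i}Y_{lj}^2. \tag{2}$$

The loss decreases, so $|Y_{ij}|\le K$ for small $\epsilon$, where $K$ depends only on $B$. Put $L=\log(1/\epsilon)$ and $\tau=t/L$. Dots denote derivatives in $t$, and primes on functions denote derivatives in $\tau$.

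Consider the complete bipartite graph on slots and features. Give the edge $ij$ the length $\ell_{ij}=L^{-1}\log(K/|Y_{ij}|)\in[0,\infty]$. Let $D^\epsilon(\tau)$ be the shortest-path pseudometric. A single $\ell_{ij}$ can change arbitrarily fast, but the metric cannot.

**Lemma A.1.** *Every sequence $\epsilon\to0$ has a subsequence along which $D^\epsilon$ converges locally uniformly to a Lipschitz family of pseudometrics $D$, with $D_{ij}(0)=1$ on all edges.*

*Proof.* Fix two vertices, and let $w$ be the maximum of $\prod_{e\in\Gamma}|Y_e|/K$ over paths $\Gamma$ joining them. All factors are at most $1$, so $w$ also bounds the product along any walk joining them. By (2), the derivative of a signed path product is a bounded linear combination of such walk products. Hence $|\dot w|\le Cw$ almost everywhere, and the distance $L^{-1}\log(1/w)$ is $C$-Lipschitz in $\tau$. Since $\ell_{ij}(0)\to1$, the Arzelà–Ascoli theorem applies. ∎

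It suffices to prove the theorems along such a subsequence. From now on, the length of an edge $e$ means $D_e$. Every distance is still the length of a shortest path, and $|Y_e|\le\epsilon^{D_e-o(1)}$. All $o(1)$ terms are locally uniform in $\tau$.

A *detour* of $ij$ is a path with edges $ik,lk,lj$, where $l\ne i$ and $k\ne j$. An edge is *direct* if it is strictly shorter than all its detours. This is an open condition in $\tau$.

**Lemma A.2.** *While $ij$ is direct, $Y_{ij}$ keeps its sign for small $\epsilon$, $\ell_{ij}\to D_{ij}$, and $\ell_{ij}'=-a_im_jG_{ij}+o(1)$.*

*Proof.* By the triangle inequality, every other path from $i$ to $j$ is at least as long as some detour. So $\ell_{ij}=D^\epsilon_{ij}$ for small $\epsilon$, and the last sum in the bracket of (2) is $o(|Y_{ij}|)$. ∎

Slot $i$ *holds* feature $j$, and the edge $ij$ is *held*, if $D_{ij}=0$. A vertex on no held edge is *free*. The slots are *separated* if their mutual distances are positive. In that case held edges are direct, since every detour contains two slots. A *plateau* is an open interval on which the held edges form a fixed matching.

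**Lemma A.3.**

*(a) If the slots are separated at $\tau_0$, a plateau begins at $\tau_0$. On it, each slot holds only the most invariant feature that it held at $\tau_0$, if any.*

*(b) On a plateau, $Y_{ij}^2\to\beta_j$ for held edges and $Y_{ij}\to0$ for the others.*

*(c) Suppose that at some time the held edges are exactly $i\pi(i)$ for $i\le n$, where $\pi$ orders the selected features. Then $\lim_\epsilon\lim_t|W(t)|=W_\pi$.*

*Proof.* (a) Edges not held at $\tau_0$ have positive length nearby. Let slot $i$ hold the set $F\neq\emptyset$ at $\tau_0$, and let $j\in F$ have the largest $\beta_j$. Near $\tau_0$, Lemma A.2 gives $\ell_{ik}'=-a_im_k(\beta_k-\sum_qY_{iq}^2)+o(1)$ for $k\in F$. Therefore

$$D_{ik}/m_k-D_{ij}/m_j=a_i(\beta_j-\beta_k)(\tau-\tau_0),$$

and every $k\ne j$ is released. Wherever $D_{ij}>0$ just after $\tau_0$, the whole row tends to zero, so $D_{ij}'=-a_i\lambda_j<0$. Hence $D_{ij}$ stays zero.

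(b) For a held edge, $\log|Y_{ij}|=o(L)$ and $\frac d{dt}\log|Y_{ij}|=a_im_j(\beta_j-Y_{ij}^2)+o(1)$. So $Y_{ij}^2$ enters any neighborhood of $\beta_j$ within time $o(L)$, and stays there. The other edges have positive length.

(c) By (a) and (b), $|W|\to W_\pi$ at a slightly later time, and every sign pattern of $W_\pi$ is a global minimizer. For the gradient flow of a real-analytic function, bounded trajectories converge (Łojasiewicz, 1984) and local minimizers are Lyapunov stable (Absil and Kurdyka, 2006). The claim follows. ∎

On a plateau, let $b_i$ be the invariance of the feature held by slot $i$, with $b_i=0$ if $i$ is free. Define the *rate*

$$\rho_{ij}=\begin{cases}a_im_j(\beta_j-b_i)&\text{if $j$ is free},\\0&\text{otherwise.}\end{cases}$$

A non-held edge is *prime* if it is strictly shorter than every walk between its ends that uses non-held edges at least twice.

**Lemma A.4.** *The following hold on a plateau.*

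*(a) A direct edge has $D_e'=-\rho_e$.*

*(b) Any two vertices are joined by a shortest path of held and prime edges.*

*(c) Near a time at which $e$ is prime, $D_e'\ge-\rho_e$ almost everywhere.*

*Proof.* (a) If $i$ holds $k$ and $l\ne i$ holds $j$, then $D_{ij}=D_{lk}$, so $ij$ is not direct. In all other cases $a_im_jG_{ij}\to\rho_{ij}$ by Lemma A.3(b).

(b) Among shortest walks, take one with the most non-held edges. Each of these edges is prime, since otherwise it could be replaced. Then delete closed subwalks.

(c) If $e$ has a free end, each detour has at least two non-held edges. So $e$ is direct, and (a) applies.

Otherwise $e=ij$, where $i$ holds $k$ and $l$ holds $j$. Then $lk$ is also prime and has the same length. Any path from $i$ to $j$ that avoids both $ij$ and $lk$ has at least two non-held edges, so it is strictly longer than $D_{ij}$ at all nearby times. Hence

$$q:=\frac{Y_{ij}^2}{a_im_j}+\frac{Y_{lk}^2}{a_lm_k}=\epsilon^{2D_{ij}+o(1)} .$$

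For the same reason, detours of $ij$ or $lk$ that leave these four vertices contribute $o(\sqrt q)$ to (2). Also $G_{ij}=-Y_{ik}^2+o(1)$ and $G_{lk}=-Y_{lj}^2+o(1)$. Thus

$$\dot q=-2(Y_{ik}Y_{ij}+Y_{lj}Y_{lk})^2+o(q),$$

so $D_{ij}$ is nondecreasing. Since $\rho_{ij}=0$, this is the claim. ∎

**Lemma A.5.** *Let $(\tau_0,\tau_1)$ be a plateau, and let $J=[\tau_0,\tau_1]$.*

*(a) Let $g$ be the minimum of a fixed set of distances. Suppose that on the plateau, whenever $g<c$, it is attained by a path of held and prime edges whose rates have a nonpositive sum. Then $g\ge\min\{c,g(\tau_0)\}$ on $J$.*

*(b) For each edge, let $E_e$ be a $C^1$ function on $J$ that is either identically zero, or positive with $E_e'\le-\rho_e$. Suppose that no edge is $E$-longer than any of its detours, and that $E(\tau_0)\le D(\tau_0)$. Then $E\le D$ on $J$.*

*(c) In (b), suppose an edge has $E_e(\tau_0)=D_e(\tau_0)$ and $E_e'=-\rho_e$, and is always strictly $E$-shorter than its detours. Then $D_e=E_e$ on $J$, and $e$ is direct.*

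*Proof.* We work at times where all the Lipschitz functions involved are differentiable.

(a) The length of the given path touches $g$ from above, so their derivatives agree. By Lemma A.4(c), $g'\ge0$ whenever $g<c$.

(b) Let $g=\min D_e/E_e$ over the edges with $E_e>0$. Take a minimizing edge $e$, and a path $\Gamma$ between its ends as in Lemma A.4(b). Repeated use of the detour inequality gives $E_e\le\sum_\Gamma E_f$, so

$$gE_e=D_e=\sum_\Gamma D_f\ge g\sum_\Gamma E_f\ge gE_e .$$

Hence $D_f=gE_f$ along $\Gamma$. The edge $e$ is not held, because $D_e(\tau_0)>0$. So $\Gamma$ contains a prime edge $f$, which also attains the minimum. Then

$$g'E_f=D_f'-gE_f'\ge-(1-g)\rho_f .$$

Thus $(1-g)'\le C|1-g|$. Since $g(\tau_0)\ge1$, Grönwall's inequality gives $g\ge1$.

(c) Whenever $D_e=E_e$, part (b) shows that $e$ is direct. By Lemma A.4(a), the equality persists. ∎

### A.3 Gentle heads: proof of Theorem 3.3

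Put $T_0=0$. We show by induction that at time $T_s$ the held edges are exactly $11,\dots,ss$, and

$$D_{lj}=1-a_l\lambda_jT_s,\qquad D_{ij}\ge1-\frac{\lambda_j}{\lambda_s},\qquad D_{lk}\ge1-\frac{a_l}{a_s}\qquad(i,k\le s<l,j). \tag{3}$$

This is true for $s=0$. The case $s=n$ proves the theorem, by Lemma A.3(c).

Assume the claim for some $s<n$. Call an edge *inner*, *crossing* or *outer* if two, one or none of its indices are at most $s$.

**A barrier.** For $s\ge1$, let $P$ be the affine function with $P(T_s)=1/\lambda_s$ and $P(T_{s+1})=1/\lambda_{s+1}$. The fractional linear function $\tau/P$ goes from $1/a_s$ to $1/a_{s+1}$, so its derivative is positive. On $[T_s,T_{s+1}]$ set

$$x_i=\begin{cases}P&i\le s\\a_i\tau&i>s,\end{cases}\qquad y_j=\begin{cases}1/P&j\le s\\\lambda_j&j>s.\end{cases}$$

All products $x_iy_j$ lie in $[0,1]$. Let $\omega=1-\eta(\tau-T_s)$ for a small $\eta>0$. Put $f_{ij}=\omega x_iy_j$ on crossing edges, $f_{ij}=x_iy_j$ on the others, and $E=1-f$.

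Inner edges have $E=0$. Outer edges have $E_{lj}=1-a_l\lambda_j\tau$, with slope $-\rho_{lj}$. Condition (1) says that $\lambda_jP'>\rho_{ij}$ for $i\le s<j$. Also $(a_l\tau/P)'>0=\rho_{lk}$ for $k\le s<l$. So for small $\eta$, crossing edges have $E_e'\le-\rho_e$. They also have $E_e\ge c$ on the whole closed interval, for some $c>0$.

Along a detour of $ij$, the products $xy$ multiply to $x_iy_j(x_ly_k)^2\le x_iy_j$. A detour of a crossing edge contains a crossing edge. Hence $f_{ij}\ge f_{ik}f_{lk}f_{lj}$, and

$$E_{ij}\le1-f_{ik}f_{lk}f_{lj}\le E_{ik}+E_{lk}+E_{lj}.$$

For an outer edge and $\tau<T_{s+1}$, both $f_{ik}$ and $f_{lj}$ are below $1$, so the last inequality is strict.

**The induction step.** A plateau begins at $T_s$. Let $\tau_1$ be the smaller of $T_{s+1}$ and the end of the longest such plateau. By (3), $E(T_s)\le D(T_s)$. Apply Lemma A.5(b,c) up to any time before $\tau_1$. By continuity, $D\ge E$ on $[T_s,\tau_1]$, with equality on outer edges.

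Let $g$ be the least length of a non-held inner edge. If $g<c$, an edge attaining it is prime: a competing walk either uses a crossing edge or has length at least $2g$. Its rate is zero, so Lemma A.5(a) gives $g(\tau_1)>0$.

If $\tau_1<T_{s+1}$, no new edge is held at $\tau_1$, and Lemma A.3(a) extends the plateau. So $\tau_1=T_{s+1}$, and the only new held edge is $(s+1,s+1)$. The values of $E(T_{s+1})$ give (3) for $s+1$.

**The special cases.** Without inversions, the left side of (1) is negative. As all ratios $h_i/h_{i+1}$ tend to $1$, it tends to $1-\beta_i/\beta_j$ times the right side. ∎

### A.4 The threshold: proof of Theorem 3.5

Rescale time so that $a_1=1$. Write $x=a_2=\kappa^{-2}$, $y=\lambda_2/\lambda_1$ and $\theta=\theta_{12}$. A direct calculation gives

$$m_2(\beta_2-\beta_1)(\theta-T_1)=1-y. \tag{4}$$

So (1) is equivalent to $T_2<\theta$, that is, to $\kappa<\kappa_c$. It remains to treat $\kappa>\kappa_c$. In that case $\delta=1-x\lambda_2\theta$ lies in $(0,1-x)$.

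**Feature 2 evicts feature 1.** The step $s=0$ of Appendix A.3 does not use (1). It shows that at $T_1$ the edge $11$ is held, and

$$(D_{12},D_{21},D_{22})=(1-y,\;1-x,\;1-xy).$$

Put $E_{11}=0$. Let $(E_{12},E_{21},E_{22})$ move affinely from these values at $T_1$ to $(0,\delta,\delta)$ at $\theta$. The three triangle inequalities hold strictly at $T_1$ and weakly at $\theta$. We have $E_{12}'=-\rho_{12}$ by (4), $E_{22}'=-\rho_{22}$, and $E_{21}'<0=-\rho_{21}$.

As before, Lemma A.5(b,c) shows that the plateau lasts until $\theta$. The edges $12$ and $22$ have lengths $E_{12}$ and $E_{22}$, and are direct on $[T_1,\theta)$. At $\theta$, slot 1 holds both features, and slot 2 is at distance $\delta$. By Lemma A.3(a), a plateau follows on which only $12$ is held.

**This plateau is finite.** On $[T_1,\tau]$ with $\tau<\theta$, the product $V=Y_{11}Y_{12}Y_{22}$ has constant sign. The function $u=-\mathrm{sign}(V)Y_{21}$ satisfies

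$$\dot u=xm_1(G_{21}u+|V|).$$

Here $G_{21}\to0$ boundedly, so the integrating factor is $\epsilon^{o(1)}$. Therefore

$$u(\tau)\ge\epsilon^{E_{12}(\tau)+E_{22}(\tau)+o(1)}-\epsilon^{1-x-o(1)} .$$

Since $\delta<1-x$, this exceeds $\epsilon$ for a fixed $\tau$ close to $\theta$. At that time the product of all four entries of $Y$ is negative.

While this product is negative, (2) gives $\frac d{dt}\log|Y_{ij}|\ge a_im_jG_{ij}$ for every entry. So no entry can vanish, and the inequality holds forever. On the new plateau $G_{21}\to\beta_1>0$. As $Y_{21}$ is bounded, the plateau must end.

**Slot 2 relearns feature 1.** On this plateau, every walk leaving the held pair uses $11$ or $22$. So the shorter of these two edges is prime. Both have nonpositive rates, so their minimum length is nondecreasing, and it is positive. At the end of the plateau the held edges are therefore exactly $12$ and $21$. Lemma A.3(c) finishes the proof. ∎

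### A.5 Steep heads: proof of Theorem 3.6

Now label the features so that $\beta_1>\dots>\beta_d$. Put $\zeta=\kappa^{-2}$ and $\lambda_*=\max_j\lambda_j$. Constants $c>0$ and $O(\cdot)$ depend only on the data and $p$. We fix $\zeta$ small, and then let $\epsilon\to0$. The *exponent* of a quantity $z$ is $\lim L^{-1}\log(1/|z|)$.

**Step 1: a race for one slot.** Fix $s\le n$. For $j\ge s$, let $\xi_j(0)=1$ and

$$d\xi_j/d\theta=-m_j(\beta_j-b).$$

Initially $b=0$. When $\xi_j$ reaches zero, feature $j$ *arrives*: it replaces the occupant, and $b$ becomes $\beta_j$. Since $b$ only increases, each $\xi_j$ is convex.

With $I=\int_0^\theta b$, we have

$$\xi_j/\lambda_j=1/\lambda_j+I/\beta_j-\theta .$$

So the occupant minimizes $1/\lambda_j+I/\beta_j$. The first arrival has the largest signal, and comes at time $\theta_j=1/\lambda_j$. If $j$ replaces $k$, then $\xi_j=\xi_k=0$ shows that $(k,j)$ is an inversion and that the arrival time is $\theta_j=\theta_{kj}$.

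By genericity, features arrive one at a time, and the numbers $\lambda_j\theta_j$ are distinct. Feature $s$ arrives last, and all other $\xi_j$ then increase linearly. Fix $\Theta$ such that, for every $s$, feature $s$ arrives before $\Theta-1$ and $\xi_j(\Theta)\ge1$ for $j>s$.

The arrivals are simple and transversal. So changing the initial values by $O(\zeta)$ preserves their sequence, and changes their times and the functions $\xi_j$ on $[0,\Theta]$ by $O(\zeta)$.

**Step 2: the induction.** Put $\tau_0=0$ and $\tau_s=\tau_{s-1}+\Theta/a_s\le2\Theta/a_s$. We claim that at time $\tau_s$:

- (I) slot $i$ holds feature $i$ for $i\le s$, and all slots are at mutual distance at least $3/4$;
- (II) $D_{ij}\ge1/2$ for $i\le s<j$;
- (III) for $l,j>s$, the exponent of $Y_{lj}$ exists and is at most $1$.

This is true for $s=0$. The case $s=n$ gives sorting by $\beta$, by Lemma A.3(c). Assume the claim for $s-1$.

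If $z$ is row $l$ of $Y$, then

$$\frac d{dt}\sum_j\frac{z_j^2}{m_j}=2a_l\,z^\top(B-Y^\top Y)z\le2a_l\lambda_*\sum_j\frac{z_j^2}{m_j}.$$

It follows that

$$\text{slot $l$ is at distance at least $1-a_l\lambda_*\tau$ from every other vertex.} \tag{5}$$

This bound is $1-O(\zeta)$ for $l>s$ until time $\tau_s$, and for $l=s$ at time $\tau_{s-1}$. With (III), it gives $D_{sj}(\tau_{s-1})\in[1-O(\zeta),1]$ for $j\ge s$. From now on, $\xi$ is the race started from these values, run in the time $\theta=a_s(\tau-\tau_{s-1})$. We keep $\theta_j$ for the unperturbed arrival times.

**Step 3: slot $s$ follows the race.** We show that throughout $[\tau_{s-1},\tau_s]$, statements (I) and (II) for $s-1$ persist, and

$$\min\{D_{sj},5/4\}=\min\{\xi_j,5/4\}\qquad(j\ge s). \tag{6}$$

These conditions are closed, so it suffices to extend them past any time up to which they hold. By Lemma A.3(a), a plateau begins at that time. On it the earlier slots keep their features, slot $s$ holds the occupant of the race, and later slots are free.

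Suppose the least distance between slots is below $3/4$. By (5), the closest pair lies in $\{1,\dots,s\}$. A path between them as in Lemma A.4(b) contains no third slot, so it consists of two edges meeting at a feature $j$. If $j$ is held, both rates vanish. If $j$ is free, then $j\ge s$, and the rates sum to at most $-ca_{s-1}+\lambda_*a_s<0$. So Lemma A.5(a) preserves (I).

An edge shorter than $3/4$ is therefore direct. For $i<s\le j$ its rate is nonpositive, so (II) is preserved.

Every detour of $sj$ now has length at least $3/4+1/2$. Thus $sj$ is direct while $D_{sj}<5/4$, and then it has the same slope as $\xi_j$. Once $\xi_j\ge5/4$, convexity makes this slope positive, so $D_{sj}$ cannot fall below $5/4$ again. This preserves (6).

By the choice of $\Theta$, statements (I) and (II) hold for $s$ at time $\tau_s$.

**Step 4: the waiting slots keep every remaining feature.** It remains to prove (III). Fix $l>s$, and write $z_j=Y_{lj}$ and $y_j=Y_{sj}$ for $j\ge s$.

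Around each time $\tau_*$ at which some $j$ replaces some $k$, take a window $|\tau-\tau_*|\le\delta/a_s$. Choose the constant $\delta$ so that the windows are disjoint, lie in $(\tau_{s-1},\tau_s)$, contain no other arrival, and have $\xi_j,\xi_k<1$. In this window, (6) gives

$$D_{sj}+D_{sk}\ge ca_s|\tau-\tau_*| .$$

For all other pairs of distinct features $j,k\ge s$, and for this pair outside its window, $D_{sj}+D_{sk}\ge c$.

In the equation $\dot z_j=a_lm_j(\beta_jz_j-\sum_{i,k}Y_{ij}Y_{ik}Y_{lk})$, keep only

$$\dot z_j=a_lm_j\big[(\beta_j-y_j^2)z_j-y_jy_kz_k\big], \tag{7}$$

where the last term is present only in a window involving $j$ and $k$.

Each omitted term contains a factor from row $l$, of size at most $\epsilon^{1-O(\zeta)}$. Its other two factors have product at most $\epsilon^{c-o(1)}$. This follows from (II) and (5) if $i\ne s$, from (I) if $i=s$ and $k<s$, and from the bound on $D_{sj}+D_{sk}$ otherwise.

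The linear system (7) has coefficients $O(a_l)$, so its propagators on $[\tau_{s-1},\tau_s]$ have norm at most $\epsilon^{-O(\zeta)}$. By Duhamel's formula, the omitted terms change $z$ by at most $\epsilon^{1+c/2}$. It therefore suffices to prove (III) for (7).

Outside the windows, (7) is diagonal. By Lemma A.3(b), the exponent of $z_j$ falls at rate $a_l\lambda_j$ while $j$ is free, and is constant while $j$ is held.

Inside a window, put $t_*=L\tau_*$,

$$g_j(t)=\exp\Big(a_lm_j\int_{t_*}^t(\beta_j-y_j^2)\Big),\qquad u_j=z_j/g_j,$$

and define $g_k$ and $u_k$ likewise. Then $\dot u_j=-a_lm_jy_jy_k(g_k/g_j)u_k$, and symmetrically for $u_k$. Let $\Phi$ be the propagator of this system across the window. We claim that all four entries of $\Phi$ have exponent $0$.

- *Upper bound.* The coefficients are at most $\epsilon^{(ca_s-O(a_l))|\tau-\tau_*|-o(1)}$ in modulus. For fixed $\eta>0$, the propagators over the two parts with $|\tau-\tau_*|\ge\eta$ therefore tend to the identity. Over the middle part, (7) and the definition of $g$ bound the propagator by $\epsilon^{-O(a_l\eta)}$. Since $\eta$ is arbitrary, $\|\Phi\|\le\epsilon^{-o(1)}$.
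- *Lower bound.* The edges $sj$ and $sk$ are direct, so $y_jy_k$ has constant sign. After changing the sign of $u_k$ if necessary, both coefficients are nonnegative. The diagonal entries of $\Phi$ are then at least $1$, and each off-diagonal entry is at least the integral of its coefficient. On $[t_*,t_*+1]$ the coefficients are $\epsilon^{o(1)}$, because $D_{sj}(\tau_*)=D_{sk}(\tau_*)=0$.

A window thus acts as the diagonal evolution, with one multiplication by $\Phi$ at time $\tau_*$. If the two incoming exponents differ, there is no cancellation, and both outgoing exponents equal the smaller one.

We check that they do differ. By (III) for $s-1$ and (5), the exponents at $\tau_{s-1}$ are $1-(a_l/a_s)O(\zeta)$. An arriving feature $j$ has been free since then, so its incoming exponent is

$$1-\frac{a_l}{a_s}\big(\lambda_j\theta_j+O(\zeta)\big).$$

By induction over arrivals, the exponent of the occupant is the least of these numbers over the earlier arrivals. The numbers $\lambda_j\theta_j$ are distinct, so the two exponents differ for small $\zeta$.

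No exponent increases in this process, which proves (III) and completes the induction. The description of the trajectory follows from Step 1, equation (6) and Lemma A.3(b). ∎
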